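\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\MM}{\mathcal M}
\newcommand{\RU}{\mathcal R}
\newcommand{\CC}{\mathcal C}
\newcommand{\SSS}{\mathcal S}
\newcommand{\TT}{\mathcal T}
\newcommand{\BB}{\mathbb B}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\RPP}{\left]0,+\infty\right[}
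\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\coc}[1]{\mathbin{\overset{#1}{\blacklozenge}}}
\newcommand{\moyo}[2]{{}^{#2}\!#1}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\haus}{haus}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{A Square-Root Barrier for Monotone Composition Rules\\
in Infinite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The resolvent cocomposition with parameter $\gamma$ replaces
$L^*\circ B\circ L$ by a monotone operator whose resolvent of index
$\gamma$ costs one evaluation of a resolvent of $B$. We determine how
much can be gained by using any other rule of this kind. Let $L$ be an
isometry whose range has infinite dimension and codimension, let
$0<\gamma\leq1$, and let $B$ run through the maximally monotone
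operators with values of norm at most $\eta$. Among all Borel rules,
nonlinear and adaptive ones included, which preserve monotonicity and
evaluate $m$ resolvents of $B$, the least worst-case error in the
$\rho$-Hausdorff distance, for $\rho\geq4\eta$, lies between
$\eta\sqrt\gamma/(5m)$ and $\pi\eta\sqrt\gamma/(4m)$. For $m=1$ it is
asymptotic to $\eta\sqrt\gamma/2$ as $\gamma\to0$, and the resolvent
cocomposition attains this constant. Along any sequence of such rules
with $\gamma\to0$, the asymptotic lower bound is realized by the
subdifferential of a single convex function. If monotonicity is not
required, one evaluation gives an error of at most $3\eta\gamma/2$.
\end{abstract}

\noindent\textbf{Keywords.}
Monotone operator, oracle lower bound, order barrier, resolvent
composition, $\rho$-Hausdorff distance.

\smallskip
\noindent\textbf{MSC classification.} 47H05, 47H09, 49J53, 65Y20

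\section{Introduction}
\label{sec:1}

In this paper, $\HH$ and $\GG$ are separable real Hilbert spaces and
$L\colon\HH\to\GG$ is a linear operator with $\|L\|\leq1$. Given
$\eta\in\RPP$, $\MM_\eta$ is the class of maximally monotone operators
$B\colon\GG\to2^\GG$ whose values have norm at most $\eta$. The
\emph{resolvent cocomposition} of a maximally monotone operator $B$ and
$L$ with parameter $\gamma\in\RPP$ is the maximally monotone operator
$L\coc{\gamma}B$ determined by
\begin{equation}
\label{e:coc}
J_{\gamma(L\coc{\gamma}B)}=\Id-L^*\circ(\Id-J_{\gamma B})\circ L.
\end{equation}
It was introduced by Combettes \cite{Comb23} and it extends the
resolvent average \cite{Bart16}. Cornejo
\cite[Proposition~5.12(ii)]{Corn24} proved that $L\coc{\gamma}B$
converges to $L^*\circ B\circ L$ in the $\rho$-Hausdorff distance as
$\gamma\to0$, under assumptions which cover $\MM_\eta$. For
$B\in\MM_\eta$, that proof gives
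\begin{equation}
\label{e:corn}
\haus_\rho\bigl(L\coc{\gamma}B,L^*\circ B\circ L\bigr)
\leq\frac{\eta\sqrt\gamma}{2}+O(\gamma).
\end{equation}
When $B$ is a bounded, self-adjoint, strongly monotone linear operator,
the error is $O(\gamma)$ \cite[proof of Theorem~3.6]{Corn25}.

The cocomposition thus has three useful features: an explicit
resolvent, monotonicity, and a graph close to that of
$L^*\circ B\circ L$. Since $\gamma$ is also the step size at which the
resolvent is available to an algorithm, one would like to improve
\eqref{e:corn} while keeping the first two features. We ask whether any
formula at all can do so.

\begin{definition}
\label{d:1}
Let $m\geq1$ be an integer and let $\gamma\in\RPP$. A
\emph{composition rule} $\RU$ of \emph{cost} $m$ and \emph{parameter}
$\gamma$ consists of Borel mappings
$\Phi_k\colon\HH\times\GG^{k-1}\to\RPP\times\GG$, $1\leq k\leq m$, and
$\Phi\colon\HH\times\GG^m\to\HH$. Given a maximally monotone operator
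$B\colon\GG\to2^\GG$ and $x\in\HH$, it computes
\begin{equation}
(\lambda_k,z_k)=\Phi_k(x,q_1,\ldots,q_{k-1}),\quad
q_k=J_{\lambda_kB}z_k\quad(1\leq k\leq m),\qquad
T_Bx=\Phi(x,q_1,\ldots,q_m).
\end{equation}
We set $\RU(B)=\gamma^{-1}(T_B^{-1}-\Id)$, so that
$J_{\gamma\RU(B)}=T_B$. The rule is \emph{monotone} if $\RU(B)$ is
monotone for every $B\in\MM_\eta$. It is \emph{$\beta$-stable}, where
$\beta\geq1$, if $2T_B-\Id$ is $\beta$-Lipschitzian for every
$B\in\MM_\eta$.
\end{definition}

A rule may depend on $L$, $\gamma$, and $\eta$ in any way, and it may
choose both the points and the indices of its resolvent evaluations
adaptively. Formula \eqref{e:coc} is a monotone rule of cost $1$. The
best accuracy available at cost $m$ is
\begin{equation}
\label{e:Delta}
\Delta_m(\gamma)=\inf_{\RU}\;\sup_{B\in\MM_\eta}
\haus_\rho\bigl(\RU(B),L^*\circ B\circ L\bigr),
\end{equation}
where $\RU$ runs through the monotone rules of cost $m$ and parameter
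$\gamma$. Our main result is that, if $L$ is an isometry, $\HH$ and
$\ker L^*$ are infinite-dimensional, $\rho\geq4\eta$, and
$\gamma\leq1$, then
\begin{equation}
\label{e:main}
\frac{\eta\sqrt\gamma}{2\bigl(m\sqrt{1+\gamma}+\sqrt\gamma\bigr)}
\leq\Delta_m(\gamma)\leq
\frac{\eta\sqrt\gamma}{2}\tan\frac{\pi}{2m+2}.
\end{equation}
In this setting, no monotone rule of bounded cost improves the exponent
$1/2$ in \eqref{e:corn}, and no monotone rule of cost $1$ improves the
constant $1/2$. Both statements remain true for estimates in which $B$
is held fixed as $\gamma\to0$. By contrast, an error $O(\gamma)$ is
achieved by a nonmonotone rule of cost $1$ and, when $\HH=\RR$, by a
nonlinear monotone rule of cost $2$.

The conflict between monotonicity and accuracy is reminiscent of
Godunov's barrier for difference schemes \cite{Godu59}. Among earlier
lower bounds, the closest in spirit is due to Kornowski and Shamir
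\cite{Korn21}, who relate the oracle cost of smoothing a nonconvex
Lipschitzian function to the smoothness that is obtained. Their oracles
are local and their hard functions are nonconvex. The impossibility
theorems for resolvent splitting in \cite{Mali23,Ryu20} concern the
encoding of zeros by schemes built from resolvents and vector space
operations. Our proof borrows two known ideas. The first is to use a
pair of subspaces with prescribed angles \cite{Halm69} as a hard
instance, as in \cite{Davi16}. The second is to rotate the instance so
as to reduce an arbitrary method to a Krylov method
\cite{Chew23,Nemi92}. Such arguments normally follow one run of a
method. This cannot give \eqref{e:main}, since a nonmonotone rule does
better at every input. We compare instead the runs at two nearby
inputs, and we add to the instance a large, almost flat component which
absorbs all the directions that the rule selects on its own.

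Section~\ref{sec:2} fixes the notation and collects three lemmas. The
upper bounds are proved in Section~\ref{sec:3}. The hard instance is
analyzed in Section~\ref{sec:4}, and the lower bounds are derived from
it in Section~\ref{sec:5}.

\section{Notation and background}
\label{sec:2}

Our reference for convex analysis and monotone operators is
\cite{Livre1}. The closed ball of radius $\rho$ centered at $0$ is
$\BB_\rho$, the distance function of a set $V$ is $d_V=\dist(\cdot,V)$,
and the projection onto a closed vector subspace $V$ is $\proj_V$. A
set-valued operator $A$ has graph $\gra A$, resolvent
$J_A=(\Id+A)^{-1}$, and Yosida approximations
$\moyo{A}{\lambda}=\lambda^{-1}(\Id-J_{\lambda A})$. If $A$ is maximally
monotone and $y=\moyo{A}{\lambda}z$, then $y\in A(z-\lambda y)$.

Distances between graphs are measured with the norm
$(x,x^*)\mapsto\max\{\|x\|,\|x^*\|\}$, for which \eqref{e:corn} holds.
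For $\rho\in\left]0,+\infty\right]$, the $\rho$-Hausdorff distance
\cite{Atto93} between two operators is
\begin{equation}
\haus_\rho(A_1,A_2)=\max\Bigl\{
\sup_{w\in\BB_\rho\cap\gra A_1}\dist(w,\gra A_2),
\sup_{w\in\BB_\rho\cap\gra A_2}\dist(w,\gra A_1)\Bigr\},
\end{equation}
where $\sup\varnothing=0$. It increases with $\rho$, and $\haus_\infty$
satisfies the triangle inequality.

Every $B\in\MM_\eta$ has full domain, and hence $L^*\circ B\circ L$ is
maximally monotone \cite[Corollaries~21.25 and 25.6]{Livre1}. If
$g\colon\GG\to\RR$ is convex and $\eta$-Lipschitzian, then
$\partial g\in\MM_\eta$ and $L^*\circ\partial g\circ L=\partial(g\circ L)$
\cite[Corollaries~17.19 and 16.53]{Livre1}. We set
$\Psi=\Id-L\circ L^*$, which is self-adjoint and monotone. By
\cite[Proposition~3.3(ii)]{Corn24},
\begin{equation}
\label{e:gcoc}
\gra(L\coc{\gamma}B)=\bigl\{(p,L^*y)\mid y\in B(Lp-\gamma\Psi y)\bigr\}.
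\end{equation}
In Definition~\ref{d:1},
\begin{equation}
\label{e:grule}
\gra\RU(B)=\bigl\{\bigl(T_Bx,\gamma^{-1}(x-T_Bx)\bigr)\mid x\in\HH\bigr\}.
\end{equation}
Thus $\RU(B)$ is monotone if and only if $T_B$ is firmly nonexpansive,
and it is then maximally monotone by Minty's theorem. In particular,
the monotone rules are exactly the $1$-stable ones.

Our first lemma shows that the restriction to a ball in $\haus_\rho$
cannot conceal a bad input of moderate size.

\begin{lemma}
\label{l:loc}
Let $\gamma\in\left]0,1\right]$, let $T\colon\HH\to\HH$ be continuous,
and set $F=\gamma^{-1}(\Id-T)$ and $C=\gamma^{-1}(T^{-1}-\Id)$. Let
$A\colon\HH\to2^\HH$ satisfy $0\in A0$ and $\ran A\subset\BB_\eta$, and
suppose that $\haus_{4\eta}(C,A)<\varepsilon\leq\eta/2$. Then
$\dist((Tx,Fx),\gra A)<\varepsilon$ for every $x\in\BB_{2\eta}$.
\end{lemma}
\begin{proof}
Let $x\in\BB_{2\eta}$. If $\|Fx\|\leq2\eta$, then $\|Tx\|\leq4\eta$.
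The desired inequality then holds at $x$, and it implies that
$\|Fx\|<3\eta/2$. Hence the continuous function $\|F\cdot\|$ takes no
value in $[3\eta/2,2\eta]$ on $\BB_{2\eta}$. Since $(0,0)\in\gra A$,
there is $\bar x\in\HH$ with $\|T\bar x\|<\varepsilon$ and
$\|F\bar x\|<\varepsilon$, and therefore $\|\bar x\|<\eta$. As
$\BB_{2\eta}$ is connected, $\|F\cdot\|<3\eta/2$ on all of
$\BB_{2\eta}$.
\end{proof}

For $k\in\NN$, we use the spaces of trigonometric polynomials
\begin{equation}
\CC_k=\spn\{t\mapsto\cos2jt\}_{0\leq j\leq k},\qquad
\SSS_k=\spn\{t\mapsto\sin2jt\}_{0\leq j\leq k},\qquad
\TT_k=\CC_k+\SSS_k.
\end{equation}
The next lemma is a weighted form of the classical extremal property of
Chebyshev polynomials.

\begin{lemma}
\label{l:cheb}
Let $m\geq1$, set $t_j=j\pi/(2m)$ for $0\leq j\leq m$, and let
$\vartheta\in\left]0,t_1\right[$. There are positive numbers
$\nu_0,\ldots,\nu_m$ with sum $1$ such that
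\begin{equation}
(\forall\psi\in\CC_m)\quad|\psi(0)-\psi(\vartheta)|\leq
2m^2\sin^2\vartheta\,\Bigl(\sum_{j=0}^m\nu_j\psi(t_j)^2\Bigr)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
The elements of $\CC_m$ are the polynomials of degree at most $m$ in
$\sin^2t$. Set $\omega_j=\sin^2t_j$ and $\omega=\sin^2\vartheta$, so that
$0=\omega_0<\omega<\omega_1<\cdots<\omega_m$. Lagrange interpolation
gives $\psi(0)-\psi(\vartheta)=\sum_{j=0}^mc_j\psi(t_j)$, where
\begin{equation}
c_0=1-\prod_{i=1}^m\Bigl(1-\frac{\omega}{\omega_i}\Bigr)
\quad\text{and}\quad
c_j=-\frac{\omega}{\omega_j}\prod_{i\notin\{0,j\}}
\frac{\omega_i-\omega}{\omega_i-\omega_j}\quad(1\leq j\leq m).
\end{equation}
Thus $(-1)^jc_j>0$. The choice $\psi(t)=\cos2mt$ shows that
$\sum_j|c_j|=2\sin^2m\vartheta\leq2m^2\sin^2\vartheta$. It remains to set
$\nu_j=|c_j|/\sum_i|c_i|$ and to apply the Cauchy--Schwarz inequality.
\end{proof}

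The last lemma describes functions whose resolvents can be computed
with one projection.

\begin{lemma}
\label{l:prox}
Let $\GG_0$ be a closed vector subspace of $\GG$, let $\Pi$ be the
projection onto a closed vector subspace of $\GG_0$, and let
$\Xi\colon\RR\oplus\GG_0^\bot\to\RR$ be convex, continuous, and even in
its first variable. Set $g\colon z\mapsto\Xi(\|\Pi z\|,z')$, where
$z'=\proj_{\GG_0^\bot}z$. Then $g$ is convex and, for $\lambda\in\RPP$
and $z\in\GG$,
\begin{equation}
\label{e:prox}
J_{\lambda\partial g}z=r\frac{\Pi z}{\|\Pi z\|}+(z-z'-\Pi z)+q',
\quad\text{where}\quad(r,q')=J_{\lambda\partial\Xi}(\|\Pi z\|,z')
\end{equation}
and the first term is $0$ if $\Pi z=0$.
\end{lemma}
\begin{proof}
Convexity holds because $\Xi$ is increasing in its first variable on
$[0,+\infty[$. For every $y\in\GG$,
\begin{equation}
2\lambda g(y)+\|y-z\|^2\geq2\lambda\,\Xi(\|\Pi y\|,y')
+\bigl(\|\Pi y\|-\|\Pi z\|\bigr)^2+\|y'-z'\|^2.
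\end{equation}
The right-hand side is at least
$2\lambda\,\Xi(r,q')+(r-\|\Pi z\|)^2+\|q'-z'\|^2$. The left-hand side
takes this value at the point given in \eqref{e:prox}; note that
$\Pi z=0$ implies $r=0$, by evenness.
\end{proof}

\section{Explicit composition rules}
\label{sec:3}

We begin with a monotone rule of arbitrary cost. It has the triangular
structure of the splittings in \cite{Mali23} and
\cite[Example~4.9]{Corn24}, and its monotonicity is verified in the same
way as the contractivity of algebraically stable Runge--Kutta methods
\cite{Burr79}. A gain of order $1/m$ from $m$ resolvents is familiar
from accelerated primal-dual algorithms \cite{Cham11}; here it has to
be obtained with a firmly nonexpansive mapping.

\begin{proposition}
\label{p:up}
Let $m\geq1$, let $\gamma\in\RPP$, and set $\theta=\pi/(m+1)$ and
$\tau=\tan(\theta/2)$. For $j$ and $k$ in $\{1,\ldots,m\}$, set
\begin{equation}
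w_k=\tau\sin k\theta,\qquad\lambda_k=\frac{\gamma\tau^2}{w_k},\qquad
M_{kj}=\tau^2\bigl(\cos((k-j)\theta)\,L\circ L^*+(-1)^{k-j}\Psi\bigr).
\end{equation}
Let $\RU$ be the rule of cost $m$ and parameter $\gamma$ defined by
\begin{equation}
\label{e:rule}
y_k=\moyo{B}{\lambda_k}\Bigl(Lx-\frac{2\gamma}{w_k}
\sum_{j<k}M_{kj}y_j\Bigr)\quad(1\leq k\leq m),\qquad
T_Bx=x-\gamma L^*\sum_{k=1}^mw_ky_k.
\end{equation}
For every maximally monotone operator $B\colon\GG\to2^\GG$, we have:
\begin{enumerate}
\item\label{p:upi}
$\RU(B)$ is maximally monotone. If $m=1$, it is $L\coc{\gamma}B$.
\item\label{p:upii}
If $(p,a)\in\gra\RU(B)$, $q\in\HH$, and $v\in B(Lq)$, then
$\scal{p-q}{a-L^*v}\geq-\gamma\tau^2\|v\|^2/4$.
\item\label{p:upiii}
If $B\in\MM_\eta$, then
$\haus_\infty(\RU(B),L^*\circ B\circ L)\leq\eta\tau\sqrt\gamma/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
With an arbitrary $(y_1,\ldots,y_m)\in\GG^m$ we associate, linearly, the
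vectors $r_k=M_{kk}y_k+2\sum_{j<k}M_{kj}y_j$ and
\begin{equation}
a=L^*\sum_kw_ky_k,\qquad b=\tau L^*\sum_k\cos(k\theta)y_k,\qquad
c=\tau\sum_k(-1)^{m-k}y_k.
\end{equation}
The operators $M_{kj}=M_{jk}$ are self-adjoint, so the subtraction
formula for the cosine gives
\begin{equation}
\label{e:id1}
\sum_k\scal{r_k}{y_k}=\sum_{k,j}\scal{M_{kj}y_j}{y_k}
=\|a\|^2+\|b\|^2+\scal{\Psi c}{c}.
\end{equation}
Next, $1+2\sum_{i=1}^{m-j}(-1)^i=(-1)^{m-j}$ and, since $(m+1)\theta=\pi$,
\begin{equation}
1+2\sum_{i=1}^{m-j}\cos i\theta
=\frac{\sin((j+1/2)\theta)}{\sin(\theta/2)}
=\tau^{-1}\sin j\theta+\cos j\theta.
\end{equation}
Collecting the coefficient of each $y_j$, we obtain
\begin{equation}
\label{e:id2}
\sum_kr_k=La+\tau Lb+\tau\Psi c.
\end{equation}
Now let $(y_k)$ be generated from $x\in\HH$ by \eqref{e:rule}. The
corresponding point in \eqref{e:grule} is $(p,a)$, where $p=x-\gamma a$.
Since $M_{kk}=\tau^2\Id$,
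\begin{equation}
\label{e:incl}
y_k\in B\bigl(Lx-\gamma w_k^{-1}r_k\bigr)\qquad(1\leq k\leq m).
\end{equation}

\ref{p:upi}: Take two inputs, and denote by a bar the difference between
the two values of each vector. By \eqref{e:incl} and \eqref{e:id1},
\begin{equation}
0\leq\sum_k\scal{w_kL\bar x-\gamma\bar r_k}{\bar y_k}
\leq\scal{\bar x}{\bar a}-\gamma\|\bar a\|^2=\scal{\bar p}{\bar a}.
\end{equation}
Hence $\RU(B)$ is monotone, and therefore maximally monotone. If $m=1$,
then $\tau=w_1=1$ and \eqref{e:rule} reduces to \eqref{e:coc}.

\ref{p:upii}: We have $\sum_kw_k=\tau\cot(\theta/2)=1$. Hence
\eqref{e:incl}, \eqref{e:id1}, and \eqref{e:id2} yield
\begin{align}
0&\leq\sum_k\scal{w_kL(x-q)-\gamma r_k}{y_k-v}\nonumber\\
&=\scal{p-q}{a-L^*v}-\gamma\scal{b}{b-\tau L^*v}
-\gamma\scal{\Psi c}{c-\tau v}\nonumber\\
&\leq\scal{p-q}{a-L^*v}
+\frac{\gamma\tau^2}{4}\bigl(\|L^*v\|^2+\scal{\Psi v}{v}\bigr),
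\end{align}
and the last parenthesis equals $\|v\|^2$.

\ref{p:upiii}: We use the Br{\o}ndsted--Rockafellar argument for
enlargements (see \cite{Bura99}). Given $u\in\HH$, set $p=J_{\RU(B)}u$
and $q=J_{L^*\circ B\circ L}u$. As $u$ varies, $(p,u-p)$ and $(q,u-q)$
describe the two graphs. The distance between these points is
$\|p-q\|$, and \ref{p:upii} gives $\|p-q\|^2\leq\gamma\tau^2\eta^2/4$.
\end{proof}

Accuracy can be increased at the expense of stability.

\begin{corollary}
\label{c:beta}
Let $m\geq1$, $\gamma\in\left]0,1\right]$, and $\beta\geq1$, and let
$\tau$ be as above.
\begin{enumerate}
\item\label{c:betai}
There is a $\beta$-stable rule $\RU$ of cost $m$ and parameter $\gamma$
such that
\begin{equation}
(\forall B\in\MM_\eta)\quad
\haus_\infty\bigl(\RU(B),L^*\circ B\circ L\bigr)\leq
\frac{\eta\tau}{2}\sqrt{\frac{2\gamma}{1+\beta}}+\eta\gamma.
\end{equation}
\item\label{c:betaii}
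For the rule $T_B=\Id-\gamma L^*\circ(\moyo{B}{\gamma^2})\circ L$, of
cost $1$ and parameter $\gamma$, this distance is at most
$3\eta\gamma/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{c:betai}: Let $T'_B=\Id-\gamma'F_B$ be given by \eqref{e:rule} with
parameter $\gamma'=2\gamma/(1+\beta)$, and set $T_B=\Id-\gamma F_B$. Then
$2T_B-\Id=\frac{1-\beta}{2}\Id+\frac{1+\beta}{2}(2T'_B-\Id)$ is
$\beta$-Lipschitzian. Since $\|F_Bx\|\leq\eta$, the points
$(T_Bx,F_Bx)$ and $(T'_Bx,F_Bx)$ are within $\eta\gamma$ of each other.
Now apply Proposition~\ref{p:up}\ref{p:upiii}.

\ref{c:betaii}: Take $m=1$ and $\beta=2/\gamma-1$ in this construction.
\end{proof}

The next two examples show that a lower bound of order $\sqrt\gamma$
requires assumptions on both $\ker L^*$ and $\HH$. The second one also
shows that an instance which is hard for the cocomposition may be easy
for a nonlinear rule.

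\begin{example}
\label{ex:surj}
Suppose that $L$ is surjective, with Moore--Penrose inverse $L^\dagger$,
and let $B\in\MM_\eta$. Then
$\haus_\infty(L\coc{\gamma}B,L^*\circ B\circ L)\leq
\|L^\dagger\circ\Psi\|\,\eta\gamma$.
\end{example}
\begin{proof}
In \eqref{e:gcoc}, write $Lp-\gamma\Psi y=Lq$, where
$q=p-\gamma L^\dagger(\Psi y)$.
\end{proof}

\begin{example}
\label{ex:line}
Let $\HH=\RR$, $\GG=\RR^2$, $L\colon x\mapsto(x,0)$, and
$\gamma\in\left]0,1\right]$, and set $s=\sqrt{\gamma/(1+\gamma)}$.
\begin{enumerate}
\item\label{ex:linei}
There is $B\in\MM_\eta$ such that
$\haus_\eta(L\coc{\gamma}B,L^*\circ B\circ L)\geq\eta s/2$.
\item\label{ex:lineii}
There is a monotone rule $\RU$ of cost $2$ and parameter $\gamma$ such
that $\haus_\infty(\RU(B),L^*\circ B\circ L)\leq7\eta\gamma/2$ for every
$B\in\MM_\eta$.
\end{enumerate}
\end{example}
\begin{proof}
\ref{ex:linei}: Let $B$ be the subdifferential of
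$(x,y)\mapsto\eta|sx+\sqrt{1-s^2}\,y|$. Then
$L^*\circ B\circ L=\eta s\,\partial|\cdot|$ and, by \eqref{e:gcoc},
$L\coc{\gamma}B$ is the projection onto $[-\eta s,\eta s]$. The point
$(\eta s/2,\eta s/2)$ lies on the second graph, at distance $\eta s/2$
from the first.

\ref{ex:lineii}: The function $G_B=L^*\circ(\moyo{B}{\gamma^2})\circ L$
is continuous, increasing, and bounded by $\eta$ in absolute value. Let
$F_B$ be its piecewise affine interpolant on the grid
$2\eta\gamma\mathbb Z$. A value of $F_B$ costs two resolvents. The
slopes of $F_B$ lie in $[0,1/\gamma]$, so $T_B=\Id-\gamma F_B$ is firmly
nonexpansive. On each cell of the grid, $F_B$ and $G_B$ have the same
range. Hence $\RU(B)$ is within $2\eta\gamma$, for $\haus_\infty$, of the
operator produced by the rule of
Corollary~\ref{c:beta}\ref{c:betaii}.
\end{proof}

\section{Randomly rotated subspaces}
\label{sec:4}

In this section we construct a random projection in a Euclidean space,
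together with a test on two inputs which no procedure using $m$
evaluations of this projection is likely to pass.

\subsection{The model}

Fix an integer $m\geq1$, $\gamma\in\left]0,1\right]$, $\beta\geq1$, and
$\eta\in\RPP$. Set
\begin{equation}
\label{e:data}
s=\frac1m\sqrt{\frac{\gamma}{\beta(1+\gamma)}},\qquad
\mu=\frac{\eta s}{2},\qquad\xi=(1+\gamma)\mu,\qquad
\text{and fix}\quad\varepsilon\in\Bigl]0,\frac{\mu}{1+s}\Bigr[.
\end{equation}
Note that $\xi\leq\eta s$. Since $s<1/m\leq\sin(\pi/(2m))$,
Lemma~\ref{l:cheb} applies to $\vartheta=\arcsin s$. Let $(t_j)$ and
$(\nu_j)$ be its nodes and weights.

The model has two further parameters, $\delta\in\left]0,1\right[$ and an
integer $N\geq\ell$, where $\ell=2m+1$. Let $E$ be a Euclidean space
with orthonormal basis $(e,u,h_0,\ldots,h_m)$, let $D_1,\ldots,D_\ell$
be Euclidean spaces of dimension $N$, and set
$D=D_1\oplus\cdots\oplus D_\ell$ and $X=E\oplus D$. Define a self-adjoint
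operator $\Theta$ on $X$ by
\begin{equation}
\Theta e=0,\qquad\Theta u=\vartheta u,\qquad\Theta h_j=t_jh_j,\qquad
\Theta|_{D_i}=\frac{i\delta}{\ell}\Id,
\end{equation}
and set $S=\sin\Theta$ and $f=\eta\|S\cdot\|$. The two inputs are
\begin{equation}
\label{e:inputs}
x_0=\eta e+\xi u\quad\text{and}\quad
x_1=x_0+\delta\sum_{j=0}^m\sqrt{\nu_j}\,h_j.
\end{equation}
They satisfy $\|x_0\|\leq\sqrt2\,\eta$ and $\|x_1-x_0\|=\delta$. The
operator
\begin{equation}
\label{e:Pi}
\Pi=\frac12\begin{bmatrix}
\Id-\cos2\Theta&\sin2\Theta\\
\sin2\Theta&\Id+\cos2\Theta
\end{bmatrix}
\end{equation}
is the orthogonal projection of $X\oplus X$ onto
$\{(Sy,(\cos\Theta)y)\mid y\in X\}$, and $\|\Pi(x,0)\|=\|Sx\|$ for every
$x\in X$. Finally, let $Q_1$ and $Q_2$ be independent Haar distributed
orthogonal operators on $X$, and set
\begin{equation}
Q=Q_1\oplus Q_2,\qquad\Pi_Q=Q\circ\Pi\circ Q^{-1},\qquad
f_Q=f\circ Q_1^{-1}=\eta\|\Pi_Q(\cdot,0)\|.
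\end{equation}

Along $u$, the function $f$ has a small kink, as in
Example~\ref{ex:line}\ref{ex:linei}. A procedure which resolves this
kink too sharply will be seen to be unstable along the vectors $h_j$.
The role of $D$, on which $f$ is almost flat, is to hide $E$.

\begin{definition}
\label{d:2}
A \emph{projection procedure} $\mathsf T$ receives an input $x\in X$,
submits successively $m$ queries $z\in X\oplus X$, each of which is
answered by $\Pi_Qz$, and returns a point $\mathsf T_Qx\in X$. Each
query, and the output, is a fixed Borel function of the input and of
the preceding answers.
\end{definition}

\subsection{Reduction to polynomials}

The conditioning argument in the next proof follows the idea of the
block Krylov reduction of \cite[Section~5.3]{Chew23}. The additional
point is that the directions introduced by the procedure cannot
contribute to $E$ without contributing much more to $D$.

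\begin{proposition}
\label{p:hide}
Let $\delta$ and $\chi$ be in $\left]0,1\right[$. There is $N$ such that,
for every projection procedure $\mathsf T$ and every $x\in E$, the point
$p=Q_1^{-1}\mathsf T_Q(Q_1x)$ satisfies
\begin{equation}
\label{e:hide}
\dist\bigl(\proj_Ep,\CC_m(\Theta)x\bigr)\leq\delta^2\|\proj_Dp\|
\end{equation}
with probability at least $1-\chi$. Here
$\CC_m(\Theta)x=\{\varphi(\Theta)x\mid\varphi\in\CC_m\}$.
\end{proposition}
\begin{proof}
\emph{Step 1: revealing $Q$.}
Call \emph{state} a triple $(\mathcal F,Y_1,Y_2)$, where $\mathcal F$ is a
$\sigma$-algebra and $Y_1,Y_2$ are random subspaces of $X$, with two
properties. First, $\proj_{Y_i}$ and $Q_i\circ\proj_{Y_i}$ are
$\mathcal F$-measurable. Second, conditionally on $\mathcal F$, the
restrictions $Q_i\colon Y_i^\bot\to(Q_iY_i)^\bot$ are independent and
uniformly distributed among the linear isometries between these spaces.

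By invariance of the Haar measure, a uniformly distributed isometry
conditioned on its restriction to a given subspace is uniformly
distributed on the orthogonal complement, and the same is true of its
inverse. Hence each of the following moves turns a state into a state.
\begin{enumerate}[label=\textup{(M\arabic*)},leftmargin=3.2em]
\item\label{m:1}
Enlarge $Y_1$ and $Y_2$ to $\mathcal F$-measurable subspaces, and adjoin
to $\mathcal F$ the restrictions of $Q_1$ and $Q_2$ to them.
\item\label{m:2}
Given $i\in\{1,2\}$ and an $\mathcal F$-measurable unit vector
$w\perp Q_iY_i$, set $v=Q_i^{-1}w$, replace $Y_i$ by $Y_i+\RR v$, and
adjoin $v$ to $\mathcal F$.
\end{enumerate}
In \ref{m:2}, conditionally on the state before the move, $v$ is uniformly
distributed on the unit sphere of $Y_i^\bot$. If $Y_i\neq X$ and $y\in X$
is $\mathcal F$-measurable, the Gram--Schmidt process provides an
admissible $w$ with $y\in Q_iY_i+\RR w$. After the move,
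$Q_i^{-1}y$ belongs to $Y_i$ and is $\mathcal F$-measurable. We call this
\emph{absorbing $y$ into $Y_i$}.

We claim that, for $0\leq k\leq m$, there is a state in which the input
$Q_1x$ and the first $k$ answers are measurable and
\begin{equation}
\label{e:state}
Y_1=\CC_k(\Theta)x+\sum_{l=1}^{2k}\TT_k(\Theta)v_l,\qquad
Y_2=\SSS_k(\Theta)x+\sum_{l=1}^{2k}\TT_k(\Theta)v_l,
\end{equation}
where $v_1,\ldots,v_{2k}$ have been produced by successive moves
\ref{m:2}. These subspaces have dimension at most
$m+1+2m\ell\leq\ell^2<\dim X$.

For $k=0$, apply \ref{m:1} to the trivial state. Suppose that the claim
holds for some $k<m$. The next query $z=(z_1,z_2)$ is then measurable.
Absorb $z_1$ into $Y_1$ and $z_2$ into $Y_2$, which produces $v_{2k+1}$
and $v_{2k+2}$. Multiplication by $\cos2t$ or by $\sin2t$ maps $\TT_k$
into $\TT_{k+1}$; the former preserves parity and the latter reverses
it. By \eqref{e:Pi}, the measurable vector $\Pi(Q^{-1}z)$ therefore lies
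in the product of the subspaces \eqref{e:state} of index $k+1$. Enlarge
$Y_1$ and $Y_2$ to these subspaces by \ref{m:1}. The answer
$Q(\Pi(Q^{-1}z))$ becomes measurable, which proves the claim.

Finally, absorb the output into $Y_1$, which produces $v_\ell$. We
obtain
\begin{equation}
\label{e:rep}
p=\varphi(\Theta)x+\sum_{l=1}^{\ell}\varphi_l(\Theta)v_l
\quad\text{for some }\varphi\in\CC_m\text{ and }
\varphi_1,\ldots,\varphi_\ell\in\TT_m.
\end{equation}

\emph{Step 2: the vectors $v_l$.}
Set $n=\dim X=m+3+\ell N$. Conditionally on a $\sigma$-algebra for which
$v_1,\ldots,v_{l-1}$ are measurable, $v_l$ is uniformly distributed on
the unit sphere of a subspace $Z$ of codimension at most $\ell^2$. Thus
$\mathbb E\scal{v_l}{y}^2\leq1/(n-\ell^2)$ for every $y\in\BB_1$ which is
measurable for this $\sigma$-algebra. Further, $v_l$ has the conditional
law of $\proj_ZG/\|\proj_ZG\|$, where $G$ is an independent standard
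Gaussian vector in $X$. We have $\mathbb E\|G-\proj_ZG\|^2\leq\ell^2$,
while $\|G\|^2/n\to1$ and $\|\proj_{D_i}G\|^2/n\to1/\ell$ in probability
as $N\to+\infty$. Consequently,
\begin{equation}
\|\proj_Ev_l\|\to0,\qquad\|\proj_{D_i}v_l\|^2\to\frac1\ell,\qquad
\scal{\proj_{D_i}v_l}{\proj_{D_i}v_{l'}}\to0\quad(l\neq l')
\end{equation}
in probability, uniformly with respect to $\mathsf T$ and $x$.

\emph{Step 3: conclusion.}
A nonzero element of $\TT_m$ has at most $2m=\ell-1$ zeros in $[0,\pi[$.
Hence there is $c\in\RPP$, depending only on $m$ and $\delta$, such that
$\|\psi\|_\infty^2\leq c\sum_{i=1}^\ell\psi(i\delta/\ell)^2$ for every
$\psi\in\TT_m$. By Step~2, we can choose $N$ so that the following event
has probability at least $1-\chi$: for every $i$, the eigenvalues of the
Gram matrix of $(\proj_{D_i}v_l)_{1\leq l\leq\ell}$ are at least
$1/(2\ell)$, and $\sum_l\|\proj_Ev_l\|^2\leq\delta^4/(2\ell c)$. On this
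event, \eqref{e:rep} gives
\begin{equation}
\|\proj_Dp\|^2=\sum_i\Bigl\|\sum_l\varphi_l(i\delta/\ell)
\proj_{D_i}v_l\Bigr\|^2
\geq\frac{1}{2\ell c}\sum_l\|\varphi_l\|_\infty^2,
\end{equation}
and therefore
\begin{equation}
\|\proj_Ep-\varphi(\Theta)x\|^2
\leq\Bigl(\sum_l\|\varphi_l\|_\infty^2\Bigr)
\Bigl(\sum_l\|\proj_Ev_l\|^2\Bigr)\leq\delta^4\|\proj_Dp\|^2.
\end{equation}
This is \eqref{e:hide}.
\end{proof}

\subsection{A test on two inputs}

We now show that outputs of the above form cannot be both stable and
accurate.

\begin{proposition}
\label{p:core}
There is $\delta\in\left]0,1\right[$ such that, whatever $N$ is, no points
$p_0$ and $p_1$ in $X$ satisfy all of the following:
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{a}
$\|(2p_1-x_1)-(2p_0-x_0)\|\leq\beta\|x_1-x_0\|$.
\item\label{b}
$\dist\bigl((p_0,\gamma^{-1}(x_0-p_0)),\gra\partial f\bigr)
\leq\varepsilon$.
\item\label{c}
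$\dist(\proj_Ep_i,\CC_m(\Theta)x_i)\leq\delta^2\|\proj_Dp_i\|$ for
$i\in\{0,1\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Suppose that such points exist for arbitrarily small $\delta$. The
constants implicit in $O(\cdot)$ below depend only on the data in
\eqref{e:data}, and not on $\delta$ or $N$. Set
\begin{equation}
\kappa=\mu-(1+s)\varepsilon>0,\qquad a=\gamma^{-1}(x_0-p_0),\qquad
r_i=2p_i-x_i.
\end{equation}
By \ref{b}, there is $(p',a')\in\gra\partial f$ with
$\|p'-p_0\|\leq\varepsilon$ and $\|a'-a\|\leq\varepsilon$. The chain rule
gives
\begin{equation}
\label{e:sub}
a'=\eta Sv,\quad\text{where}\quad\|v\|\leq1,\quad\text{and}\quad
v=Sp'/\|Sp'\|\quad\text{if}\quad Sp'\neq0.
\end{equation}
Thus $\|a\|\leq\eta+\varepsilon$ and, since $Se=0$,
$|\scal{a}{e}|\leq\varepsilon$. It follows that $p_0$ and $p'$ are $O(1)$,
and so is $p_1$ by \ref{a}. Hence \ref{c} provides $\psi_0$ and $\psi_1$
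in $\CC_m$ such that
\begin{equation}
\label{e:poly}
\proj_Er_i=\psi_i(\Theta)x_i+O(\delta^2).
\end{equation}

In view of \eqref{e:inputs}, the components of \eqref{e:poly} along $h_j$
are
\begin{equation}
\label{e:high}
\scal{r_0}{h_j}=O(\delta^2)\quad\text{and}\quad
\scal{r_1}{h_j}=\delta\sqrt{\nu_j}\,\psi_1(t_j)+O(\delta^2).
\end{equation}
Since $\|r_1-r_0\|\leq\beta\delta$, we get
$(\sum_j\nu_j\psi_1(t_j)^2)^{1/2}\leq\beta+O(\delta)$. Lemma~\ref{l:cheb}
and \eqref{e:data} then yield
\begin{equation}
\label{e:mark}
|\psi_1(0)-\psi_1(\vartheta)|\leq2m^2s^2\beta+O(\delta)
=\frac{2\gamma}{1+\gamma}+O(\delta).
\end{equation}
On the other hand, $r_1=r_0+O(\delta)=x_0-2\gamma a+O(\delta)$. The
components of \eqref{e:poly} along $e$ and $u$ therefore give
\begin{equation}
\psi_1(0)=1-\frac{2\gamma}{\eta}\scal{a}{e}+O(\delta)\quad\text{and}\quad
\psi_1(\vartheta)=1-\frac{2\gamma}{\xi}\scal{a}{u}+O(\delta).
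\end{equation}
Inserting these values in \eqref{e:mark}, we find
\begin{equation}
\label{e:slow}
|\scal{a}{u}|\leq\frac{\xi}{1+\gamma}+\frac{\xi\varepsilon}{\eta}+O(\delta)
\leq\mu+s\varepsilon+O(\delta).
\end{equation}
Consequently,
\begin{equation}
\scal{p'}{u}\geq\xi-\gamma\scal{a}{u}-\varepsilon
\geq\mu-\gamma s\varepsilon-\varepsilon-O(\delta)\geq\kappa-O(\delta).
\end{equation}

For small $\delta$, we thus have $\|Sp'\|\geq s\kappa/2$. Since
$\|S|_D\|\leq\delta$, \eqref{e:sub} shows that $v$ is a unit vector in
$\ran S$ with $\proj_Dv=O(\delta)$. Now $\ran S=W\oplus D$, where
$W=\spn\{u,h_1,\ldots,h_m\}$, and the eigenvalues of $S$ on $W$ are at
least $s$. Hence $\|\proj_Wa'\|\geq\eta s-O(\delta)=2\mu-O(\delta)$.
By \eqref{e:high},
$\scal{a}{h_j}=-\scal{r_0}{h_j}/(2\gamma)=O(\delta^2)$, so \eqref{e:slow}
gives $\|\proj_Wa\|\leq\mu+s\varepsilon+O(\delta)$. Altogether,
\begin{equation}
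\varepsilon\geq\|a'-a\|\geq\mu-s\varepsilon-O(\delta)
=\varepsilon+\kappa-O(\delta),
\end{equation}
which is impossible for small $\delta$.
\end{proof}

We say that a mapping $T\colon X\to X$ \emph{passes the test $Q$} if the
points $p_i=Q_1^{-1}T(Q_1x_i)$ satisfy \ref{a} and \ref{b}. This is the
case, in particular, if
\begin{equation}
\label{e:pass}
2T-\Id\ \text{is $\beta$-Lipschitzian}\quad\text{and}\quad
\dist\bigl((Tx,\gamma^{-1}(x-Tx)),\gra\partial f_Q\bigr)\leq\varepsilon
\ \text{ at }x=Q_1x_0.
\end{equation}

\begin{corollary}
\label{c:test}
Let $\chi\in\left]0,1\right[$. There are $\delta$ and $N$ such that, for
every projection procedure $\mathsf T$, the probability that
$\mathsf T_Q$ passes the test $Q$ is at most $\chi$.
\end{corollary}
\begin{proof}
Take $\delta$ from Proposition~\ref{p:core}, and then $N$ from
Proposition~\ref{p:hide} applied with $\chi/2$. With probability at least
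$1-\chi$, \ref{c} holds, and then \ref{a} or \ref{b} fails.
\end{proof}

\section{Lower bounds for composition rules}
\label{sec:5}

We first transfer Corollary~\ref{c:test} to a single rule, and then to a
sequence of rules.

\subsection{Worst-case error}

\begin{theorem}
\label{t:1}
Let $m\geq1$, $\gamma\in\left]0,1\right]$, $\beta\geq1$, and
\begin{equation}
\label{e:t1}
0<\varepsilon<
\frac{\eta\sqrt\gamma}{2\bigl(m\sqrt{\beta(1+\gamma)}+\sqrt\gamma\bigr)}.
\end{equation}
There is an integer $n$, depending only on
$(m,\gamma,\beta,\eta,\varepsilon)$, with the following property. Suppose
that $L$ is an isometry, $\dim\HH\geq n$, and $\dim\ker L^*\geq n$, and
let $\RU$ be a $\beta$-stable rule of cost $m$ and parameter $\gamma$.
Then there is a closed vector subspace $V$ of $\GG$ such that
$B=\partial(\eta d_V)\in\MM_\eta$ satisfies
\begin{equation}
\label{e:t1b}
\haus_{4\eta}\bigl(\RU(B),L^*\circ B\circ L\bigr)\geq\varepsilon.
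\end{equation}
\end{theorem}
\begin{proof}
The upper bound in \eqref{e:t1} is the number $\mu/(1+s)$ of
\eqref{e:data}, which is less than $\eta/2$. Take the model given by
Corollary~\ref{c:test} for $\chi=1/2$, and set $n=\dim X$. Choose
$n$-dimensional subspaces $\HH_0\subset\HH$ and $\KK_0\subset\ker L^*$.
Identify $\HH_0$ with $X$, and $\GG_0=L(\HH_0)\oplus\KK_0$ with
$X\oplus X$, isometrically and so that $Lx=(x,0)$ for $x\in\HH_0$. Extend
$\Pi_Q$ by $0$ on $\GG_0^\bot$, and set $P=\proj_{\HH_0}$,
$V=\ker\Pi_Q$, $g=\eta d_V=\eta\|\Pi_Q\cdot\|$, and $B=\partial g$. Since
$L$ maps $\HH_0^\bot$ into $\GG_0^\bot$, we have $g\circ L=f_Q\circ P$.
Hence
\begin{equation}
\label{e:comp}
(p',a')\in\gra(L^*\circ B\circ L)\quad\Rightarrow\quad
(Pp',Pa')\in\gra\partial f_Q.
\end{equation}

By Lemma~\ref{l:prox} with $\Xi(r,z')=\eta|r|$, the point $J_{\lambda B}z$
is a fixed Borel function of $\lambda$, $z$, and
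$\Pi_Q(\proj_{\GG_0}z)$. Therefore $\mathsf T_Q=P\circ T_B|_{\HH_0}$ is
computed by a projection procedure, and we can fix $Q$ such that
$\mathsf T_Q$ does not pass the test $Q$.

Suppose that \eqref{e:t1b} fails for this $Q$. The mapping $T_B$ is
Lipschitzian, so Lemma~\ref{l:loc} applies at $x=Q_1x_0$. Together with
\eqref{e:comp}, it gives the second condition in \eqref{e:pass} for
$\mathsf T_Q$. The first one holds because
$2\mathsf T_Q-\Id=P\circ(2T_B-\Id)|_{\HH_0}$. Thus $\mathsf T_Q$ passes the
test, a contradiction.
\end{proof}

\begin{corollary}
\label{c:main}
Suppose that $L$ is an isometry and that $\HH$ and $\ker L^*$ are
infinite-dimensional. Let $\rho\in[4\eta,+\infty]$, let
$\gamma\in\left]0,1\right]$, and define $\Delta_m(\gamma)$ by
\eqref{e:Delta}.
\begin{enumerate}
\item\label{c:maini}
For every $m\geq1$, \eqref{e:main} holds. In particular,
\begin{equation}
\frac{\eta\sqrt\gamma}{5m}\leq\Delta_m(\gamma)\leq
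\frac{\pi\eta\sqrt\gamma}{4m}.
\end{equation}
\item\label{c:mainii}
Among monotone rules of cost $1$, the resolvent cocomposition is optimal
up to the additive term $\eta\gamma/2$:
\begin{equation}
\frac{\eta\sqrt\gamma}{2}-\frac{\eta\gamma}{2}\leq\Delta_1(\gamma)\leq
\sup_{B\in\MM_\eta}\haus_\rho\bigl(L\coc{\gamma}B,L^*\circ B\circ L\bigr)
\leq\frac{\eta\sqrt\gamma}{2}.
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{c:maini}: Theorem~\ref{t:1} with $\beta=1$ and
Proposition~\ref{p:up} give \eqref{e:main}. Next,
$2(\sqrt2\,m+1)\leq5m$. Finally, $t=\pi/(2m+2)$ satisfies $\sin t\leq t$
and $\cos t\geq1-2t/\pi=m/(m+1)$, whence $\tan t\leq\pi/(2m)$.

\ref{c:mainii}: Use \eqref{e:main}, Proposition~\ref{p:up}, and
$(\sqrt{1+\gamma}+\sqrt\gamma)^{-1}=\sqrt{1+\gamma}-\sqrt\gamma
\geq1-\sqrt\gamma$.
\end{proof}

\subsection{Asymptotic behavior for a fixed operator}

The operator in Theorem~\ref{t:1} depends on $\gamma$. This leaves room
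for a family of rules with error $o(\sqrt\gamma)$ at each fixed $B$. The
next result excludes this at bounded cost, with no loss in the constant.

\begin{theorem}
\label{t:2}
Suppose that $L$ is an isometry and that $\HH$ and $\ker L^*$ are
infinite-dimensional. For every $k\in\NN$, let $\RU_k$ be a
$\beta_k$-stable rule of cost $m_k$ and parameter $\gamma_k$, and suppose
that $\gamma_k\to0$. Then there is a sublinear $\eta$-Lipschitzian
function $g\colon\GG\to\RR$ such that
\begin{equation}
\label{e:t2}
\varliminf_{k\to+\infty}\;m_k\sqrt{\frac{\beta_k}{\gamma_k}}\;
\haus_{4\eta}\bigl(\RU_k(\partial g),\partial(g\circ L)\bigr)
\geq\frac\eta2.
\end{equation}
\end{theorem}
\begin{proof}
After discarding finitely many rules, we may assume that
$\gamma_k<4^{-4}$ for all $k$. Set
\begin{equation}
\alpha_k=\eta\gamma_k^{1/4},\qquad\eta_k=\eta-\alpha_k,\qquad
s_k=\frac{1}{m_k}\sqrt{\frac{\gamma_k}{\beta_k(1+\gamma_k)}},\qquad
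\varepsilon_k=\frac{\eta_ks_k}{2(1+2s_k)}.
\end{equation}
Then $\varepsilon_k\leq\eta\sqrt{\gamma_k}/2$ and
$m_k\sqrt{\beta_k/\gamma_k}\,\varepsilon_k\to\eta/2$. It suffices to find
$g$ such that the $k$th distance in \eqref{e:t2} is at least
$\varepsilon_k$ for every $k$.

For each $k$, take the model of Corollary~\ref{c:test} for the data
$(m_k,\gamma_k,\beta_k,\eta_k,\varepsilon_k)$ and $\chi=2^{-k-2}$, and let
the corresponding rotations $Q^k$ be independent. As in the proof of
Theorem~\ref{t:1}, realize these models on subspaces $\HH_k\subset\HH$ and
$\GG_k=L(\HH_k)\oplus\KK_k$. We choose the $\GG_k$ mutually orthogonal,
and in such a way that there is an orthonormal sequence $(d_k)_{k\in\NN}$
in $\HH$ orthogonal to all the $\HH_k$. Let $\Pi_k$ be the random
projection of the $k$th model, extended by $0$ on $\GG_k^\bot$, let
$P_k=\proj_{\HH_k}$, and set
\begin{equation}
g=\sup_{k\in\NN}g_k,\quad\text{where}\quad
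g_k=\eta_k\|\Pi_k\cdot\|+\alpha_k\scal{\cdot}{Ld_k}.
\end{equation}
Each $g_k$ is sublinear and $\eta$-Lipschitzian, and so is $g$. Set
$T_k=J_{\gamma_k\RU_k(\partial g)}$ and
\begin{equation}
\widetilde T_k\colon\HH_k\to\HH_k\colon x\mapsto
P_k\bigl(T_k(x+\eta d_k)\bigr),
\end{equation}
and let $\Omega_k$ be the event that $\widetilde T_k$ passes the test
$Q^k$.

These events are measurable. Indeed, $g(y)$ is a Borel function of
$(Q^j)_{j\in\NN}$ for each $y$. Fix a dense sequence in $\GG$ and select
its first term which minimizes $g+\|\cdot-z\|^2/(2\lambda)$ to within
$1/i$. This selection is a Borel function of
$((Q^j)_{j\in\NN},\lambda,z)$, and by strong convexity it converges to
$J_{\lambda\partial g}z$ as $i\to+\infty$.

Fix $k$ and $(Q^j)_{j\neq k}$. Then $g$ has the form required in
Lemma~\ref{l:prox}, with $\GG_k$, $\Pi_k$, and the function
\begin{equation}
\Xi(r,z')=\max\Bigl\{\eta_k|r|+\alpha_k\scal{z'}{Ld_k},\;
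\sup_{j\neq k}g_j(z')\Bigr\},
\end{equation}
which does not depend on $Q^k$. Hence $\widetilde T_k$ is computed by a
projection procedure for the $k$th model. By Corollary~\ref{c:test} and
Fubini's theorem, $\Omega_k$ has probability at most $2^{-k-2}$. These
bounds sum to $1/2$, so we can fix $(Q^k)_{k\in\NN}$ outside
$\bigcup_k\Omega_k$.

Suppose that the $k$th distance in \eqref{e:t2} is less than
$\varepsilon_k$. Let $x=Q^k_1x_0+\eta d_k$, where $x_0$ is the first input
of the $k$th model. Then $\|x\|\leq\sqrt3\,\eta$, and Lemma~\ref{l:loc}
provides $(p',a')\in\gra\partial(g\circ L)$ within $\varepsilon_k$ of
$(T_kx,\gamma_k^{-1}(x-T_kx))$. In particular,
\begin{equation}
\|p'-x\|\leq\varepsilon_k+\gamma_k(\eta+\varepsilon_k)
\leq2\eta\sqrt{\gamma_k}.
\end{equation}
Since $g_k(Lx)\geq\alpha_k\eta$ and $g_j(Lx)=0$ for $j\neq k$, it follows
that
\begin{equation}
g_k(Lp')-\sup_{j\neq k}g_j(Lp')\geq
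\eta^2\bigl(\gamma_k^{1/4}-4\gamma_k^{1/2}\bigr)>0.
\end{equation}
Near $p'$, the function $g\circ L$ thus coincides with
$g_k\circ L=f_{Q^k}\circ P_k+\alpha_k\scal{\cdot}{d_k}$. Therefore
$(P_kp',P_ka')\in\gra\partial f_{Q^k}$, which gives the second condition
in \eqref{e:pass} for $\widetilde T_k$. The first one follows from the
$\beta_k$-stability of $\RU_k$. Hence $\Omega_k$ occurs, a contradiction.
\end{proof}

In particular, the convergence in \cite[Corollary~5.15(ii)]{Corn24} can
take place at exactly the speed allowed by \eqref{e:corn}.

\begin{corollary}
Let $L$ be as in Theorem~\ref{t:2} and let $(\gamma_k)_{k\in\NN}$ be a
sequence in $\RPP$ with limit $0$. There is a convex $\eta$-Lipschitzian
function $g\colon\GG\to\RR$ such that, for every $\rho\geq4\eta$,
\begin{equation}
\lim_{k\to+\infty}\gamma_k^{-1/2}
\haus_\rho\bigl(L\coc{\gamma_k}\partial g,\partial(g\circ L)\bigr)
=\frac\eta2.
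\end{equation}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{t:2} with $m_k=\beta_k=1$, and
Proposition~\ref{p:up}\ref{p:upiii} with $m=1$.
\end{proof}

\begin{remark}
Let $L$ and $\rho$ be as in Corollary~\ref{c:main}.
\begin{enumerate}
\item
By Theorem~\ref{t:1}, a family of $\beta$-stable rules of cost $m$ can
have worst-case error $O(\gamma)$ as $\gamma\to0$ only if $\beta m^2$ is
at least of order $1/\gamma$. By Corollary~\ref{c:beta}\ref{c:betai},
rules with this error exist whenever $\beta m^2$ is at least of that
order.
\item
For $m\geq2$, the cluster points of $\Delta_m(\gamma)/(\eta\sqrt\gamma)$
as $\gamma\to0$ lie between $1/(2m)$ and $\frac12\tan(\pi/(2m+2))$. The
ratio of these numbers is at most $\pi/2$; we have not determined the
exact constant.
\item
The lower bounds range over all of $\MM_\eta$. They make no claim about
the smaller class of product operators from which resolvent averages are
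formed.
\end{enumerate}
\end{remark}

\end{document}
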